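# Shunt Damping of DC Networks with Many Constant Power Loads: A Logarithmic Barrier for Linear One-Port Dampers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct-current (DC) network with $N$ constant power loads has an equilibrium exactly when the load vector lies in a convex feasibility set. We ask what fraction of this set remains usable when the loads vary arbitrarily in time and each has a shunt damper. The lines are resistive-inductive, the sources share a voltage $E$, and the network starts at no load. Its voltages must stay in $(0,2E)$ and settle when the loads do.

For linear passive dampers that draw no DC current, the best fraction on the worst network is $\Theta(1/\log N)$. This holds even if the dampers have unlimited size and order and are tuned to the network, and plain capacitors attain the rate. Active linear time-invariant one-ports that draw no DC current can improve it by at most a factor $O((\log\log N)^2)$.

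Nonlinear dampers escape this barrier. On every network, suitably sized nonlinear capacitors achieve any fraction below $1/4$. Suitably sized lossless converters, in the averaged model, achieve any fraction below one under a decentralized adaptive law that measures the local feeder current.

## 1. Introduction

The subject of this paper is the loadability of DC networks that feed many Constant Power Loads (CPLs). A CPL answers a voltage dip by drawing more current, so a network may collapse although its demand is feasible at every instant.

The static side of this problem is well understood. Conditions for the existence of equilibria were given by Barabanov et al. (2016) and Matveev et al. (2020), and the set of feasible demands was characterized by Jeeninga et al. (2023). On the dynamic side, Liu et al. (2018) certify small-signal stability over a range of loads. Cavanagh et al. (2018) use the mixed potential of Brayton and Moser (1964) to size capacitors for an unknown topology. Their guarantee covers one switching event at one load, under bounds on the step and on the total demand. For integrated circuits, worst-case voltage drops under current constraints are computed by Nizam et al. (2005) and reduced through capacitor placement by Kahng et al. (2006).

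A standard remedy is to connect a damper in parallel with each CPL. It may be a passive circuit, as in Cezar et al. (2015), or a controlled converter. Machado et al. (2018) showed that a shunt converter under nonlinear adaptive control locally stabilizes a single CPL almost up to the static limit; see also Machado et al. (2021). They left open the case of multi-port networks with distributed loads. Their result also raises a more basic question. A single load can be stabilized by a large enough capacitor, so is there anything a nonlinear damper can do that linear dampers of unlimited size cannot?

Our main contribution is to show that there is, and to quantify it. The table gives the fraction of the feasibility set that can be guaranteed on all networks with at most $N$ loads. The network model and the objectives are those of Section 2, and the damper classes are those of Section 3.

| Dampers, designed for the given network | Guaranteed fraction |
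|---|---|
| Linear capacitors, or any linear passive one-ports with no DC current | $\Theta(1/\log N)$ |
| Linear time-invariant one-ports with no DC current, active or passive | $\Omega(1/\log N)$ and $O((\log\log N)^2/\log N)$ |
| Nonlinear capacitors | any value below $1/4$ |
| Lossless adaptive converters measuring the local feeder current | any value below $1$ |

The upper bounds already hold for radial feeders with loads and dampers at the leaves. Size-dependent limits of local linear feedback are known for lattices and strings, in $\mathcal H_2$ and $\mathcal H_\infty$ measures; see Bamieh et al. (2012), Tegling et al. (2019) and Pates and Yamamoto (2018). Here the dampers may all differ, and neither their effort nor their stored energy is limited. We know of no earlier bound of this kind for CPL networks.

Section 2 formulates the problem and Section 3 introduces the dampers. The results are proved in Section 4. Section 5 works out an example of moderate size, and Section 6 lists open questions.

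## 2. Problem Formulation

Products, quotients, absolute values and inequalities of vectors are taken entrywise, and $\mathbf 1$ is the vector of ones.

### 2.1 Description of the open-loop system

There are $N$ load buses. Each is connected through the network to a source, and all sources have voltage $E>0$. The model is

$$
L\frac{di}{dt}=-Ri+B^\top(E\mathbf 1-v),\qquad C\dot v=j-\frac{P(t)}{v}-d,\qquad j:=Bi. \tag{1}
$$

Here $i$ collects the line currents, $v$ the bus voltages, $P\ge0$ the load powers and $d$ the damper currents. The matrices $L,R,C$ are diagonal and positive definite, and $B$ is the incidence matrix without the source rows. Thus $j_m$ is the net feeder current entering bus $m$. We write $\bar\tau$ for the largest line time constant $L_\ell/R_\ell$, and

$$
x:=E\mathbf 1-v,\qquad Y(s):=B(R+sL)^{-1}B^\top,\qquad Y:=Y(0).
$$

The matrix $Y$ is a *conductance matrix*: it is symmetric positive definite, its off-diagonal entries are nonpositive, and $Y\mathbf 1\ge0$. In particular $Y^{-1}\ge0$. We measure a current pattern by the largest static voltage drop it produces,

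$$
\|c\|_Y:=\big\|Y^{-1}|c|\big\|_\infty ,
$$

and denote by $\|\cdot\|_*$ the dual norm on row vectors. Norms without a subscript are Euclidean or spectral.

### 2.2 Equilibrium analysis of the open-loop system

For constant $P$ and $d=0$, the equilibria correspond to the solutions $v>0$ of

$$
v=E\mathbf 1-Y^{-1}(P/v). \tag{2}
$$

The *feasibility set* $\mathcal F$ consists of the $P\ge0$ for which there is such a solution.

**Proposition 1.**

(i) $\mathcal F$ is compact and convex. For $P\in\mathcal F$, equation (2) has an entrywise largest solution $\bar v(P)$.

(ii) For $\alpha<1$, the map $\bar v$ is smooth on $\alpha\mathcal F$, and $Y-\operatorname{diag}(P/\bar v(P)^2)$ is positive definite there.

(iii) Every $P\in\mathcal F$ has $\|P\|_Y\le E^2$. If $P\ge0$, $0<\delta\le\frac12$ and $\|P\|_Y\le\delta(1-\delta)E^2$, then $P\in\mathcal F$ and $\bar v(P)\ge(1-\delta)E\mathbf 1$.

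*Proof.* Equation (2) gives $v\le E\mathbf 1$, so $Y^{-1}P\le EY^{-1}(P/v)\le E^2\mathbf 1$. Under the second hypothesis of (iii), the right side of (2) maps $[(1-\delta)E,E]^N$ into itself, and Brouwer's theorem applies.

For the rest we use Jeeninga et al. (2023, results M2–M4 and M11) on each irreducible block of $Y$. They show that the feasible demands of arbitrary sign form a closed convex set, and that each has a largest solution. In the interior of that set, the Jacobian of $v\mapsto v\,Y(E\mathbf 1-v)$ at this solution has a negative inverse, which is equivalent to the definiteness in (ii). The origin is an interior point, hence so is every point of $\alpha\mathcal F$. Smoothness follows from the inverse function theorem. ∎

### 2.3 Control objectives

Let $0<\alpha<1$. A set of dampers *sustains the fraction* $\alpha$ if the following hold for every piecewise continuous $P:[0,\infty)\to\alpha\mathcal F$, starting from the no-load equilibrium.

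- **CO1.** The solution exists, and $0<v_m(t)<2E$, for all $m$ and $t\ge0$.
- **CO2.** If $P(t)=\bar P$ for all large $t$, then $v(t)\to\bar v(\bar P)$.

Our impossibility results use CO1 only. Replacing $2E$ by another fixed overvoltage limit would change only their constants.

## 3. Augmented Circuit Model

One damper is connected at each bus. We consider three kinds.

A *linear one-port* is initially at rest and obeys

$$
d_m=y_m(s)(v_m-E),\qquad y_m(0)=0, \tag{3}
$$

with $y_m$ real rational. The condition at $s=0$ says that the damper draws no DC current. We also assume that $sC_m+y_m(s)$ is unbounded as $s\to\infty$, so that bus voltages cannot jump. This holds whenever $y_m$ is proper or positive real. The damper is *passive* if $y_m$ is positive real. The general class also contains converters under any linear virtual-impedance law of this form, including unstable $y_m$.

A *nonlinear capacitor* draws a current $\dot v_m$ times a nonnegative, bounded, smooth function of $v_m$.

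A *shunt converter* is the averaged circuit of Machado et al. (2018) without its loss resistors:

$$
L_d\dot d_m=v_m-u_mz_m,\qquad C_d\dot z_m=u_md_m. \tag{4}
$$

Here $z_m$ is the voltage of its storage capacitor and $u_m\in[0,1]$ is the duty cycle.

## 4. Main results

We first reduce the objectives for linear dampers to a peak gain. We then bound this gain from above on every network, and from below on a family of radial feeders. The two nonlinear designs come last.

### 4.1 Peak gain under linear damping

Replace the CPL currents by an arbitrary input $c(t)$. With the dampers (3), we have $x=h*c$, where $h$ is the impulse response of the strictly proper matrix

$$
Z(s):=\big(Y(s)+sC+\operatorname{diag}y_m(s)\big)^{-1}.
$$

Let $\Gamma$ be the supremum of $\|x(t)\|_\infty$ over all times and all piecewise continuous inputs with $\|c(t)\|_Y\le1$. Define $\Gamma_+$ in the same way, with $c\ge0$ as well. If $h_m$ is row $m$ of $h$, then

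$$
\Gamma=\max_m\int_0^\infty\|h_m(t)\|_*\,dt,\qquad 1\le\Gamma_+\le\Gamma\le2\Gamma_+ .
$$

The first inequality follows from $c=Y\mathbf 1$, and the last from splitting $c$ into its positive and negative parts.

**Proposition 2.** If the dampers (3) satisfy CO1 for the fraction $\alpha$, then $\alpha\le8/\Gamma_+$. If $\alpha\Gamma<1/4$, they sustain $\alpha$.

*Proof.* Drive the linear network with $c(t)\ge0$, where $\|c(t)\|_Y\le\alpha E/8$. Suppose that a voltage first reaches $0$ or $2E$ at time $T$. Set $P=vc$ before $T$ and $P=0$ afterwards. Then $\|P\|_Y\le\alpha E^2/4$, so $P(t)\in\alpha\mathcal F$ by Proposition 1(iii). The response to these CPLs equals $v$ on $[0,T)$, contradicting CO1. Hence $\Gamma_+\alpha E/8\le E$.

For the second claim, choose $\delta<1/2$ with $\alpha\Gamma<\delta(1-\delta)$. As long as $\|x\|_\infty\le\delta E$, we have $\|P/v\|_Y\le\alpha E/(1-\delta)$, and therefore $\|x\|_\infty<\delta E$. This proves CO1.

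Since $\Gamma\ge1$, Proposition 1(iii) gives $\bar v(\bar P)\ge(1-\delta)E\mathbf 1$. Subtracting the equilibrium equation yields

$$
\limsup_{t\to\infty}\|v-\bar v\|_\infty\le\frac{\alpha\Gamma}{(1-\delta)^2}\limsup_{t\to\infty}\|v-\bar v\|_\infty .
$$

The factor is less than one, so CO2 holds. ∎

### 4.2 Design of the capacitors

We make at least half of the buses much faster than the others, eliminate them, and repeat. The elimination of large diagonally dominant subsets is borrowed from Laplacian solvers (Kyng et al., 2016).

**Proposition 3.** Every network admits linear shunt capacitors for which $\Gamma<2\log_2(2N)$.

*Proof.* We use a perturbation fact twice. Let $Z_0$ be stable and strictly proper, and let $\Delta$ be stable and proper with $\Delta(0)=0$. By continuity of translation in $L^1$, the impulse response of $Z_0(s)\Delta(\varepsilon s)$ tends to zero in $L^1$ as $\varepsilon\to0$. A Neumann series then gives

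$$
\big(Z_0(s)^{-1}+\Delta(\varepsilon s)\big)^{-1}\to Z_0(s) \tag{5}
$$

in the same sense.

*Resistive lines.* We claim that, for every conductance matrix $Y$ of size $N$, the infimum of the gain of $(Y+s\hat C)^{-1}$ over positive diagonal $\hat C$ is at most $1+2\log_2N$. For $N=1$ the gain is one.

For $N\ge2$, split the buses into nonempty sets $S,U$ forming a maximum cut for the weights $|Y_{mm'}|$, with $|U|\le N/2$. Moving one bus cannot enlarge the cut, so

$$
Y_{SS}\mathbf 1\ge\tfrac12D\mathbf 1,\qquad D:=\operatorname{diag}(Y_{mm})_{m\in S}.
$$

The Schur complement $Y^{r}=Y_{UU}-Y_{US}Y_{SS}^{-1}Y_{SU}$ is again a conductance matrix. Choose capacitances $C^r$ for it by induction, and let $\Gamma^r$ be their gain. Use $C^r$ on $U$ and $\varepsilon D$ on $S$.

Let $\|c(t)\|_Y\le1$. Eliminating $x_S$ gives

$$
\big(Y^r+sC^r+\Delta_1(\varepsilon s)\big)x_U=c^r+\Delta_2(\varepsilon s)c_S,\qquad c^r:=c_U-Y_{US}Y_{SS}^{-1}c_S,
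$$

where $\Delta_1,\Delta_2$ are stable, proper and zero at the origin. Moreover,

$$
(Y^r)^{-1}|c^r|\le(Y^{-1}|c|)_U\le\mathbf 1 .
$$

By (5), $\|x_U\|_\infty\le\Gamma^r+o(1)$, uniformly in the time and the input.

The remaining voltages obey the positive system

$$
\varepsilon D\dot x_S=-Y_{SS}x_S-Y_{SU}x_U+c_S .
$$

Its response to $x_U$ is at most $\sup_t\|x_U\|_\infty$, because $-Y_{SS}^{-1}Y_{SU}\mathbf 1\le\mathbf 1$. Since $|c|=Y\phi$ for some $0\le\phi\le\mathbf 1$, we have $|c_S|\le D\mathbf 1$. The response to $c_S$ is thus at most $Y_{SS}^{-1}D\mathbf 1\le2\cdot\mathbf 1$. The gain is therefore at most $\Gamma^r+2+o(1)$, which proves the claim.

*Inductive lines.* Fix $\hat C$ with resistive gain below $2\log_2(2N)$. For small $\varepsilon$, we can add capacitors to bring the total capacitance to $\hat C/\varepsilon$. Rescaling time does not change the gain, and $Z(\varepsilon s)=(Y(\varepsilon s)+s\hat C)^{-1}$. Apply (5) with $\Delta(s)=Y(s)-Y$. ∎

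### 4.3 A family of radial feeders

Fix integers $q\ge9$ and $n\ge1$, and any $\tau>0$. The feeder $\mathcal T(q,n)$ is the following tree.

- The source feeds one node of level $n$.
- Each node of level $k\ge1$ is a junction feeding $q^2$ children of level $k-1$.
- The line feeding a node of level $k$ has resistance $r_k=q^{-k}$ and inductance $\tau r_k$.
- The $N=q^{2n}$ leaves, of level zero, are the load buses. Their capacitors are arbitrary.

All lines have the same time constant, so the junctions can be eliminated exactly (Caliskan and Tabuada, 2014). The result is a network (1) with $Y(s)=Y/(1+\tau s)$, in which every bus has a damper.

We study it for *real* $s\ge0$, and primes denote $d/ds$. Put

$$
\tilde y_m:=(1+\tau s)(sC_m+y_m),\qquad \tilde Z:=(Y+\operatorname{diag}\tilde y_m)^{-1}=\frac{Z}{1+\tau s}.
$$

Then $\tilde Z(0)=Y^{-1}$ and $\tilde Z(\infty)=0$.

**Proposition 4.** Suppose that $\Gamma<\infty$. Every row $\tilde Z_m$ satisfies

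$$
\sup_{s\ge0}\|\tilde Z_m(s)\|_*\le\Gamma,\qquad \int_0^\infty\|\tilde Z_m'(s)\|_*\,ds\le\Gamma. \tag{6}
$$

If $0=s_n<\dots<s_0<s_{-1}=\infty$, and $c_k\ge0$ with $\|c_k\|_Y\le1$, then

$$
\sum_{k=0}^n\big(\tilde Z_m(s_k)-\tilde Z_m(s_{k-1})\big)c_k\le\Gamma_+ . \tag{7}
$$

*Proof.* The filter $1/(1+\tau s)$ averages its input, so the two gains of $\tilde Z$ do not exceed those of $Z$. Let $\tilde h$ be its impulse response. Both parts of (6) follow from $\tilde Z_m(s)=\int_0^\infty e^{-st}\tilde h_m(t)\,dt$, using $\int_0^\infty te^{-st}\,ds=1$ for the second.

The left side of (7) equals $\int_0^\infty\tilde h_m(t)c(t)\,dt$, where

$$
c(t)=\sum_k\big(e^{-s_kt}-e^{-s_{k-1}t}\big)c_k
$$

is a convex combination of the $c_k$. This integral is the limit, as $T\to\infty$, of the output at time $T$ for the input $c(T-\cdot)$. ∎

We next express $\tilde Z$ through voltage dividers. Take the conductance matrix of the whole tree with the source grounded, add $\tilde y_m$ to the diagonal entry of each leaf, and let $G(s)$ be the inverse. Block inversion gives, for any nodes $a,b$,

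$$
G_{ab}(s)=G^0_{ab}+\nu_a^\top\tilde Z(s)\nu_b. \tag{8}
$$

Here $G^0\ge0$ is the inverse of the junction block, extended by zero. The entry $m$ of $\nu_a$ is the static potential of $a$ when leaf $m$ is held at one, and the other leaves and the source at zero. Hence $\nu_a\ge0$ and $\mathbf 1^\top\nu_a\le1$.

The number $G_{ab}(0)$ is the resistance shared by the paths from $a$ and $b$ to the source. If $b$ has level $k$, it follows that

$$
G^0_{ab}\le G_{ab}(0)\le\sigma r_k,\qquad\|\nu_b\|_Y\le\sigma r_k,\qquad\sigma:=\frac q{q-1}. \tag{9}
$$

Let $\rho_a(s)$ be the ratio of the potential of $a$ to that of its parent when no current is injected in the subtree of $a$. Kirchhoff's current law gives

$$
\rho_m=\frac1{1+\tilde y_m}\ \text{ at a leaf},\qquad \frac1{\rho_a}-1=q\operatorname*{mean}_{b\text{ child of }a}(1-\rho_b)\ \text{ at a junction}. \tag{10}
$$

For a leaf $m$, let $m=a_0,a_1,\dots,a_n$ be its path towards the source. Write

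$$
\rho_k:=\rho_{a_k},\qquad\pi_k:=\rho_0\cdots\rho_k,\qquad w_k:=\frac{G_{ma_k}}{r_k}=\frac{\tilde Z_m\nu_{a_k}}{r_k},\qquad\omega_k:=\frac{G_{a_ka_{k+1}}}{r_k},
$$

with $\pi_{-1}=1$ and $w_{n+1}=\omega_n=0$. Then

$$
\frac{G_{a_ka_k}}{r_k}=\rho_k(1+\omega_k),\qquad w_k=\pi_k(1+\omega_k),\qquad w_{k+1}=q\,\pi_{k-1}\omega_k. \tag{11}
$$

The first identity is the current law at $a_k$ for a unit injection there. The other two hold because an injection at or above $a_k$ gives $m$ exactly $\pi_{k-1}$ times the potential of $a_k$. All these functions are rational, and every $\rho_a$ equals one at $s=0$. The identities are thus valid near zero, and hence as identities of rational functions.

### 4.4 Limits of linear damping

For passive dampers and large $q$, each level of the feeder adds almost one full static voltage drop to the worst transient.

**Proposition 5.** On $\mathcal T(q,n)$, all passive dampers (3) have

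$$
\Gamma_+\ge(n+1)\big(1-3/\sqrt q\big).
$$

*Proof.* We may assume $\Gamma<\infty$. Passivity gives $\tilde y_m(s)\ge0$ for $s\ge0$. By (10), $0<\rho_a\le1$ and $\rho_a(\infty)\le1/q$. Also $0\le G(s)\le G(0)$, so $1\le1+\omega_k\le\sigma$.

Put $\beta=q^{-1/2}$. Working downwards, we choose nodes $a_k$ and points $s_k$ such that

$$
\sum_{l=k}^n\big(1-\rho_{a_k}(s_l)\big)\le\beta. \tag{12}
$$

Start with the top node and $s_n=0$. Suppose that (12) holds at a level $k\ge1$. Then $\rho_{a_k}(s_k)\ge1-\beta>\beta>1/q$, so there is $s_{k-1}>s_k$ with $\rho_{a_k}(s_{k-1})=\beta$.

At each of $s_{k-1},\dots,s_n$ we have $\rho_{a_k}\ge\beta$. At these points, (10) gives

$$
\operatorname*{mean}_{b\text{ child of }a_k}(1-\rho_b)=\frac{1-\rho_{a_k}}{q\rho_{a_k}}\le\beta(1-\rho_{a_k}).
$$

The sum of the right side over these points is at most $\beta(\beta+1-\beta)=\beta$. Some child $a_{k-1}$ therefore satisfies (12).

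Let $m=a_0$. Since $\pi_l\ge1-\sum_{k\le l}(1-\rho_k)$, summing (12) over $k$ and using (11) yields

$$
\sum_{k}w_k(s_k)\ge\sum_k\pi_k(s_k)\ge(n+1)(1-\beta).
$$

On the other hand, $w_k(s_{k-1})\le\beta\sigma$ for every $k$, including $k=0$, where it vanishes. By (9) we may use $c_k=\nu_{a_k}/(\sigma r_k)$ in (7). As $1/\sigma=1-\beta^2$,

$$
\Gamma_+\ge(n+1)\big[(1-\beta)(1-\beta^2)-\beta\big]\ge(n+1)(1-3\beta).\qquad∎
$$

With active dampers, the ratios $\rho_a$ may be negative or exceed one. Children can then compensate for each other in (10), and the selection above fails. Instead, we show that every junction forces some variation of $\tilde Z$, and that different junctions can be charged to disjoint sets of leaves.

**Proposition 6.** Consider any dampers (3) on $\mathcal T(q,n)$ with $\Gamma<\infty$. Let

$$
\mu:=\max_m\sup_{s\ge0}\|\tilde Z_m(s)\|_*\in[1,\Gamma].
$$

If $q\ge64\mu^2$, then

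$$
\Gamma\ge\frac{n}{90\,(1+\ln 8\mu)} .
$$

*Proof.* Write $D_m(s):=\|\tilde Z_m'(s)\|_*$.

*Step 1: bounds on the products.* By (8) and (9), $|G_{ab}|\le4\mu r_k$ whenever $b$ has level $k$. Hence $|\omega_k|\le4\mu/q\le1/(16\mu)$, and (11) gives

$$
|\rho_k|\le5\mu,\qquad|\pi_k|\le5\mu. \tag{13}
$$

In particular, these functions have no poles on $[0,\infty)$.

By (11), $w_k=\pi_k+\rho_kw_{k+1}/q$. Differentiate this identity and use

$$
\pi_{k-1}\rho_k'=\pi_k'-\rho_k\pi_{k-1}' \tag{14}
$$

to obtain

$$
(1+\omega_k)\pi_k'=w_k'-\frac{\rho_k}{q}w_{k+1}'+\omega_k\rho_k\pi_{k-1}'.
$$

We have $|w_k'|\le2D_m$, $|\rho_k|/q\le1/4$ and $|\omega_k\rho_k|\le5/16$. Thus $X:=\max_k|\pi_k'|$ satisfies $\frac{15}{16}X\le\frac52D_m+\frac5{16}X$, that is,

$$
\max_k|\pi_k'(s)|\le4D_m(s). \tag{15}
$$

*Step 2: averages over subtrees.* For a node $a$ of level $k$, let $\theta_a$ be the mean of $\pi_k$ over its $q^{2k}$ leaves. Then $\theta_a(0)=1$. Also $\theta_a(\infty)=0$, by (11) and $\tilde Z(\infty)=0$.

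At a junction, $\theta_a=\rho_a\bar\theta_a$, where $\bar\theta_a$ is the mean of $\theta_b$ over the children. Put $\sigma_k=\sum_{l=0}^kq^{-l}$. Induction on $k$, using (10), gives

$$
\bar\theta_a=1-(\sigma_k-1)\Big(\frac1{\rho_a}-1\Big),\qquad\theta_a=1-\sigma_k(1-\rho_a). \tag{16}
$$

The second formula also holds at the leaves.

*Step 3: a moment inequality.* Set

$$
p:=\frac1{\ln8\mu}<\frac12,\qquad\eta:=\frac p{1+p}=\frac1{1+\ln8\mu}.
$$

Fix $s$, and call a node $a$ *open* if $\theta_a(s)>\eta$. By (16), open nodes have $\rho_a>0$. For $a$ of level $k$, let

$$
J_a:=q^{-2k}\sum\pi_k^{1+p},
$$

where the sum runs over the leaves of $a$ for which $a_0,\dots,a_k$ are all open. We claim that

$$
J_a\ge(1+p)\theta_a-p. \tag{17}
$$

If $a$ is not open, the left side is zero and the right side is nonpositive. For an open leaf, (17) is Bernoulli's inequality. For an open junction, put $\chi=(1+p)(\sigma_k-1)$. Induction and (16) give

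$$
J_a=\rho_a^{1+p}\operatorname*{mean}_bJ_b\ge\rho_a^{1+p}\big((1+p)\bar\theta_a-p\big)=(1+\chi)\rho_a^{1+p}-\chi\rho_a^{p}.
$$

Since $0<p<1$, the last expression is convex in $\rho_a>0$. At $\rho_a=1$ it has value one and slope $(1+p)\sigma_k$. It is therefore at least

$$
1+(1+p)\sigma_k(\rho_a-1)=(1+p)\theta_a-p,
$$

which proves (17).

*Step 4: disjoint charges.* Call a junction $a$, of level $k$, *critical* at $s$ if $\eta/2\le\theta_a(s)\le\eta$. Let $\Lambda_a$ be the set of its leaves for which $a_0,\dots,a_{k-1}$ are all open. For each such leaf, $a$ is the lowest node on its path that is not open. Hence, at a given $s$, the sets $\Lambda_a$ of distinct critical junctions are disjoint.

At a critical junction, (16) gives $0<\rho_a\le\theta_a+1/q<1$. Since $q\ge64\mu^2\ge4/\eta$, we get $\bar\theta_a=\theta_a/\rho_a\ge2/3$. Applying (17) to the children of $a$,

$$
q^{-2k}\sum_{m\in\Lambda_a}\pi_{k-1}^{1+p}\ge\tfrac23(1+p)-p\ge\tfrac12 .
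$$

On $\Lambda_a$, (13) gives $\pi_{k-1}^p\le(5\mu)^p\le e$, while (14) and (15) give $\pi_{k-1}|\rho_a'|\le8D_m$. Therefore

$$
q^{2k}|\rho_a'(s)|\le16e\sum_{m\in\Lambda_a}D_m(s). \tag{18}
$$

Sum (18) over the critical junctions and integrate over $s$. By disjointness and (6), the right side contributes at most $16eN\Gamma$.

Each $\theta_a$ passes from one to zero, so it crosses $[\eta/2,\eta]$. Also $|\theta_a'|=\sigma_k|\rho_a'|\le\frac{64}{63}|\rho_a'|$. Thus each junction of level $k$ contributes at least $\frac{63}{128}\eta q^{2k}$ to the left side. There are $N/q^{2k}$ junctions at each of the $n$ levels, so

$$
\tfrac{63}{128}\,\eta\,nN\le16eN\Gamma .
$$

This implies $\Gamma\ge n\eta/90$. ∎

We can now state the main result. For a class of dampers and a given network, take the supremum of the fractions that dampers of this class can sustain. Then take the infimum over all networks (1) with at most $N$ buses. Denote the result by $\alpha_{\rm cap}(N)$ for linear capacitors, $\alpha_{\rm pas}(N)$ for passive dampers (3), and $\alpha_{\rm lin}(N)$ for all dampers (3).

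**Theorem 7.** For $N\ge2$,

$$
\frac1{8\log_2(2N)}\le\alpha_{\rm cap}(N)\le\alpha_{\rm pas}(N)\le\frac{166}{\log_2N}.
$$

There is an absolute constant $K$ such that, for $N\ge3$,

$$
\alpha_{\rm pas}(N)\le\alpha_{\rm lin}(N)\le K\,\frac{(\ln\ln N)^2}{\ln N}.
$$

*Proof.* The lower bound follows from Propositions 2 and 3, and the three classes are nested.

For passive dampers, take $q=36$ and $n=\lfloor\log_{1296}N\rfloor$. If $n=0$, the stated bound exceeds one. Otherwise Propositions 2 and 5 give

$$
\alpha\le\frac{16}{n+1}\le\frac{166}{\log_2N}.
$$

For general dampers it suffices to treat large $N$. Take $q=\lceil64\ln^2N\rceil$ and $n=\lfloor\ln N/(2\ln q)\rfloor$. If $\Gamma\le\ln N$, then $\mu\le\ln N$, and Proposition 6 gives

$$
\Gamma\ge\frac n{90\,(1+\ln(8\ln N))}.
$$

In either case, $\Gamma$ is at least a constant times $\ln N/(\ln\ln N)^2$. Proposition 2 gives $\alpha\le16/\Gamma$. ∎

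### 4.5 Stabilization with nonlinear capacitors

The logarithm in Theorem 7 is due to linearity. Passive one-ports avoid it if they stiffen at large voltage deviations. The proof works with the potential of the stored charge, a device familiar from the porous medium equation (Vázquez, 2007).

**Theorem 8.** For every network (1) and every $\alpha<1/4$, there are nonlinear capacitors that sustain $\alpha$.

*Proof.* Choose $x_0$ with $2\alpha E<x_0<E/2$, and $M>\max\{\bar\tau\|Y\|,\max_mC_m\}$. Let the total incremental capacitance at bus $m$ be $\gamma(x_m)$. Here $\gamma\ge M$ is smooth, bounded and even, and equals $M$ on $[-x_0,x_0]$. Its other values are fixed below. Put $Q_m=\int_0^{x_m}\gamma$.

Consider the solution as long as $\|x\|_\infty\le E/2$. Then $|i_\ell|\le E/R_\ell$, so $\|BR^{-1}Li\|_\infty\le b$ for a constant $b$ independent of $\gamma$. By (1), the vector $\Phi:=Y^{-1}(Q-BR^{-1}Li)$ satisfies

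$$
\dot\Phi=Y^{-1}(P/v)-x,\qquad 0\le Y^{-1}(P/v)\le2\alpha E\mathbf 1,\qquad\Phi(0)=0 .
$$

We claim that $|\Phi|<\bar\Phi:=(Mx_0+b)Y^{-1}\mathbf 1$. Suppose that the first failure is $\Phi_m=\bar\Phi_m$. The sign pattern of $Y$ then gives $(Y\Phi)_m\ge(Y\bar\Phi)_m$. Hence $Q_m\ge Mx_0$, and so $x_m\ge x_0$. But then $\Phi_m$ is strictly decreasing near that instant, a contradiction. The case $\Phi_m=-\bar\Phi_m$ is excluded in the same way.

It follows that $\|Q\|_\infty\le\bar Q$, for a constant $\bar Q$ independent of the values of $\gamma$ outside $[-x_0,x_0]$. Choose those values so that $\int_0^{E/2}\gamma>\bar Q$. Then $\|x\|_\infty$ never reaches $E/2$, and CO1 holds.

Once $P=\bar P$, put $\tilde\imath=i-R^{-1}B^\top x$ and use the Brayton–Moser function

$$
W=\tfrac12x^\top Yx+\sum_m\bar P_m\ln v_m+\tfrac12\tilde\imath^\top R\tilde\imath .
$$

Along the solutions,

$$
\begin{aligned}
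\dot W&=-\sum_m\gamma(x_m)\dot v_m^2+2\dot v^\top B\tilde\imath-\tilde\imath^\top RL^{-1}R\tilde\imath\\
&\le-M\|\dot v\|^2+2\|Y\|^{1/2}\|\dot v\|\,\|R^{1/2}\tilde\imath\|-\bar\tau^{-1}\|R^{1/2}\tilde\imath\|^2 .
\end{aligned}
$$

This is negative definite in $(\dot v,\tilde\imath)$. By LaSalle's principle, every limit point of $v$ solves (2) and satisfies $v\ge E\mathbf 1/2$. On that region, the right side of (2) has Lipschitz constant at most $4\alpha<1$ in $\|\cdot\|_\infty$. The only solution there is thus $\bar v(\bar P)$, which gives CO2. ∎

### 4.6 Adaptive stabilization up to the static limit

We now control the converters (4). Each uses its own variables $v_m,j_m,d_m,z_m$ and one controller state $\xi_m$. Dropping the index $m$, let

$$
H=\tfrac12Cv^2+\tfrac12L_dd^2+\tfrac12C_dz^2
$$

be the energy stored at the bus. Let $H_0$ be its value in the initial state $v=\xi=E$, $d=0$, $z=4E$. The control law is

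$$
\begin{aligned}
\hat P&=\kappa\big(H_0-H+\tfrac12M(\xi^2-E^2)\big),\\
M\xi\dot\xi&=vj-\hat P,\\
u&=\frac1z\Big(v+L_d\big[2\lambda d-\lambda^2C(v-\xi)\big]\Big).
\end{aligned} \tag{19}
$$

The constants $M,\kappa,\lambda,L_d,C_d$ are the same at all buses.

The signal $\hat P$ is a variant of the Immersion and Invariance estimator of Machado et al. (2018). Here it is made slow, so that the converter acts as a power buffer (Weaver and Krein, 2009). Because all buses use the same $\kappa$, the vector of estimates is an average of past load vectors, and convexity keeps it feasible.

**Theorem 9.** For every network (1) and every $\alpha<1$, there are positive constants $M,\kappa,\lambda,L_d,C_d$ such that the converters (4), under (19), sustain $\alpha$. Moreover, all states are bounded and $0<u_m(t)<1$ for all $t$. The damper currents tend to zero whenever the loads are eventually constant.

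*Proof.* *The estimator.* Since $\dot H=vj-P$, the law (19) gives

$$
\dot{\hat P}=\kappa(P-\hat P),\qquad\hat P(0)=0 .
$$

By Proposition 1(i), $\hat P(t)\in\alpha\mathcal F$ and $\|\dot{\hat P}\|\le\kappa\operatorname{diam}\mathcal F$.

*The network.* With $\tilde v=v-\xi$,

$$
L\frac{di}{dt}=-Ri+B^\top(E\mathbf 1-\xi-\tilde v),\qquad M\dot\xi=Bi-\frac{\hat P}{\xi}+\frac{\tilde v\,j}{\xi}. \tag{20}
$$

For $\tilde v=0$ and frozen $\hat P$, this system has an equilibrium with $\xi=\bar v(\hat P)$. Let $A(\hat P)$ be the Jacobian there, and fix $M>\bar\tau\|Y\|$.

The matrix $A(\hat P)$ is Hurwitz. Indeed, an eigenvalue $s$ with $\operatorname{Re}s\ge0$ would give a unit vector $\psi$ with

$$
(Y(s)+sMI-g)\psi=0,\qquad g=\operatorname{diag}(\hat P/\bar v^2).
$$

Apply $(1+\tau s)^{-1}=1-s\tau/(1+\tau s)$ to each line. This gives $\psi^*Y(s)\psi=\psi^*Y\psi-s\vartheta$ with $|\vartheta|\le\bar\tau\|Y\|<M$. Hence

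$$
s=-\frac{\psi^*(Y-g)\psi}{M-\vartheta},
$$

which has negative real part by Proposition 1(ii), a contradiction.

Let $\zeta$ be the deviation of $(i,\xi)$ from the frozen equilibrium. Let $\underline v>0$ be the least entry of $\bar v$ on $\alpha\mathcal F$. Consider the region

$$
\|\zeta\|\le r,\qquad\|\tilde v\|\le r, \tag{21}
$$

where $r\le\underline v/4$. In it, $\xi_m>0$ and $\underline v/2\le v_m\le3E/2$, and

$$
\dot\zeta=A(\hat P)\zeta+O\big(\|\zeta\|^2+\|\tilde v\|+\|\dot{\hat P}\|\big).
$$

As usual for slowly varying systems (Khalil, 2002, Section 9.6), take $V=\zeta^\top\Pi(\hat P)\zeta$ with $A^\top\Pi+\Pi A=-I$. The matrix $\Pi$ is smooth and positive definite on the compact set $\alpha\mathcal F$. For a small enough $r$, fixed from now on,

$$
\dot V\le-\tfrac12\|\zeta\|^2+k_0\big(\|\tilde v\|+\|\dot{\hat P}\|\big)^2 .
$$

Since $\zeta(0)=0$, on any initial time interval spent in (21) we have

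$$
\sup\|\zeta\|\le k_1\sup\big(\|\tilde v\|+\|\dot{\hat P}\|\big). \tag{22}
$$

Here and below, $r$ and the constants $k_l$ do not depend on $\kappa,\lambda,L_d,C_d$ or on the load profile.

*The voltage loop.* Put $f=j-P/v-C\dot\xi$. It is a smooth function of $(\zeta,\tilde v,\hat P,P)$, and it vanishes when $\zeta=0$, $\tilde v=0$ and $P=\hat P$. In (21), therefore,

$$
\|f\|\le k_2\big(\|\zeta\|+\|\tilde v\|+\|P-\hat P\|\big)\le k_3. \tag{23}
$$

The law (19) gives $C\dot{\tilde v}=f-d$ and $\dot d=-2\lambda d+\lambda^2C\tilde v$, with zero initial values. Thus

$$
d=\frac{\lambda^2}{(s+\lambda)^2}f,\qquad C\tilde v=\frac{s+2\lambda}{(s+\lambda)^2}f .
$$

The $L^1$ norms of these kernels, and of the derivative of the first, yield

$$
\sup\|\tilde v\|\le\frac{k_4}\lambda\sup\|f\|,\qquad|d_m|\le k_3,\qquad|\dot d_m|\le\lambda k_3. \tag{24}
$$

Choose $\lambda>k_2k_4(1+k_1)$ so large, and $\kappa$ so small, that (22)–(24) bound both $\|\zeta\|$ and $\|\tilde v\|$ by $r/2$. The solution then cannot leave (21) while $z>0$.

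*The hardware.* Choose $L_d$ with $L_d\lambda k_3<\underline v/2$. Then $uz=v-L_d\dot d$ lies in $(0,3E)$ at every bus. The first line of (19) bounds $|H-H_0|$, and hence $C_d|z^2-16E^2|$, independently of $C_d$. For large $C_d$ we therefore have $z>3E$. Consequently the solution is global and bounded, $0<u<1$, and CO1 holds.

*Convergence.* If $P$ is eventually equal to $\bar P$, then $\hat P\to\bar P$ and $\dot{\hat P}\to0$. Estimate (22) and the first estimate in (24) also hold with $\limsup_{t\to\infty}$ in place of $\sup$. With (23), they give

$$
\limsup\|\tilde v\|\le\frac{k_2k_4(1+k_1)}{\lambda}\limsup\|\tilde v\| .
$$

So $\tilde v$, $\zeta$, $f$ and $d$ all tend to zero, and CO2 holds. ∎

## 5. Numerical example

The constants in Theorem 7 make its upper bounds informative only for very large $N$. The following hand computation shows that the effect is already present in a small feeder with an ordinary voltage tolerance.

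Let a trunk of resistance $r_0/4$ feed $100$ branches of resistance $r_0$, all with the same time constant. Each branch ends in a load with an arbitrary passive damper (3). The computations of Subsection 4.3 apply with $n=1$, and the junction $a$ now satisfies

$$
1/\rho_a-1=25\operatorname*{mean}_m(1-\rho_m).
$$

Choose $s_0$ at which the mean of the $\rho_m$ is $0.8$. Then $\rho_a(s_0)=1/6$, and some leaf has $\rho_m(s_0)\ge0.8$. The vectors $c_1=4\nu_a/r_0$ and $c_0=0.8\,\nu_m/r_0$ have unit norm $\|\cdot\|_Y$. By (7),

$$
\Gamma_+\ge1+\rho_m(s_0)\big(0.8-\tfrac16\big)>1.5 .
$$

Now require $|v_m-E|<\delta E$, and replace $\mathcal F$ by the set of loads with $\bar v(P)\ge(1-\delta)E\mathbf 1$. Repeat the first part of the proof of Proposition 2 with $\|c\|_Y\le\alpha\delta(1-\delta)E/(1+\delta)$. It gives

$$
\alpha\le\frac{1+\delta}{(1-\delta)\Gamma_+}.
$$

For a tolerance of $5\%$, this is less than $0.74$. No choice of linear passive dampers lets this feeder use more than that fraction of its static load range.

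## 6. Conclusions and future work

Under arbitrarily varying loads, linear passive dampers without DC current guarantee a fraction of order exactly $1/\log N$ of the feasibility set, in the worst case over networks (1). Active linear one-ports can change this by at most a factor $O((\log\log N)^2)$. Nonlinear capacitors restore a constant fraction, and decentralized adaptive converters restore every fraction below one. The last result answers the multi-port question of Machado et al. (2018) for lossless averaged converters, with the high-voltage equilibrium as the target.

The following questions remain open:

- Decide whether the factor $(\ln\ln N)^2$ in Theorem 7 can be removed.
- Determine the best fraction for nonlinear one-ports. Theorem 8 gives $1/4$, whereas Theorem 9 also measures the feeder current.
- Find the least storage needed for a given fraction. Our components are finite, but they depend on the network and are not optimized.
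- Include converter losses and unequal source voltages.
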